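# Recognizing When Individual Convexification Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a collection of functions on a box compatible if their convex envelopes describe the convex hull of their joint epigraph. We show that recognizing compatibility is $\Pi_2^p$-complete for multilinear polynomials. Hardness persists for one bilinear function and one product of two variables, even when every incompatible instance is promised to lose a constant fraction of its total coefficient weight. For polynomials of degree four, the problem is complete for the second level of the theory of the reals. Convex extendability from the vertices of a box can be recognized in polynomial time for cubic polynomials and is $\Pi_2^p$-hard to recognize for quartic polynomials.

We also characterize compatibility in two settings where signs are prescribed and magnitudes are arbitrary. For convex-extendable functions with prescribed signs of second differences, submodularity and gluing at a single variable account for all compatible patterns, and these patterns can be recognized in linear time. For a multilinear polynomial on the unit hypercube with prescribed signs of coefficients, a set of monomials can always be relaxed separately without loss if and only if none of them lies on an odd hole. Testing this condition is coNP-complete.

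## 1 Introduction

Global optimization algorithms relax a nonconvex model by splitting it into functions and replacing each function with a convex underestimator. Even when every underestimator is a convex envelope, the result may be weaker than the convex hull of the functions taken together. Tawarmalani [22] explains this loss through inclusion certificates, which are probability measures with a prescribed mean. Each envelope value is an expectation under such a certificate, and nothing is lost when one certificate serves all the functions. We then call the functions *compatible*.

Several conditions guarantee compatibility. Rikun [19] and Meyer and Floudas [16] gave conditions under which the envelope of a sum is the sum of the envelopes. The conditions in [22] include submodularity and agreement of the certificates on the shared variables; see [23, 24] for recent related constructions. Tardella [21] characterized additivity of vertex polyhedral envelopes in terms of the envelopes themselves, which may have exponentially many pieces. Combinatorial criteria are known when every monomial is relaxed separately [4, 7, 17] and for the decomposition of multilinear sets [8]. These results raise the question whether compatibility in general can be read off the formulas for the functions.

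The answer depends on more than sparsity and signs. On $[-1,1]^4$, let
$$f=-x_1x_3-x_3x_4+x_2x_4-\alpha x_2x_3,\qquad g=-x_1x_2,\qquad \alpha>0 .$$
Theorem 2.3 will show that $f$ and $g$ are compatible exactly when $\alpha\ge1$. For $\alpha<1$, their envelopes add up to $\alpha-4$ at the origin, whereas the envelope of $f+g$ equals $-2-\alpha$ there.

Some related questions are known to be hard. These include evaluating an envelope [6], recognizing convexity of a polynomial [1, 2], and recognizing integrality of an explicitly given polyhedron [18]. Those results establish hardness for NP or coNP. To our knowledge, the complexity of compatibility has not been determined. We classify it for four kinds of input. In the first two rows below, the question is whether *all* functions with the given signs are compatible.

| Input | Complexity | Result |
|---|---|---|
| Signs of second differences of convex-extendable functions | linear time | Theorem 3.1 |
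| Signed multilinear monomials on $[0,1]^n$, forming one polynomial and several separate terms | coNP-complete | Theorem 3.3, Proposition 3.4 |
| Multilinear polynomials | $\Pi_2^p$-complete | Theorem 2.4 |
| Polynomials of degree at most $d$, for fixed $d\ge4$ | $\Pi_2\mathbb R$-complete | Theorem 2.6 |

Unless the polynomial hierarchy collapses, it is therefore harder to decide whether simultaneous convexification of bilinear functions is needed than to optimize over their simultaneous hull. Under the same assumption, no list of efficiently verifiable sufficient conditions can be complete.

In Section 2, we treat functions with given coefficients. An exchange argument for certificates yields a criterion for bilinear functions and the two completeness theorems. We then consider convex extendability, the other main hypothesis used in [22]. In Section 3, we treat functions with given signs. We prove a converse to the submodularity and gluing results of [22], and we identify the monomials that can be left to the standard linearization.

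## 2 Functions with Given Coefficients

A reduction to an optimization problem can enforce constraints with large penalties. Compatibility, however, must hold at every point of the box, including points that violate those constraints. The constructions in this section are designed so that a common certificate can be exhibited at all such points.

### 2.1 Certificates and Exchanges

Let $P$ be a box and let $f$ be continuous on $P$. A *certificate* at $x\in P$ is a finitely supported probability measure $\mu$ on $P$ with mean $x$. The convex envelope is
$$\operatorname{conv}f(x)=\min_\mu E_\mu[f],$$
where $\mu$ ranges over the certificates at $x$. A minimizer is called *optimal* for $f$. One exists with at most $n+2$ atoms, because the graph of $f$ is a compact subset of $\mathbb R^{n+1}$.

The function $f$ is *convex-extendable* if every point has an optimal certificate supported on the vertices of $P$. Equivalently, $f$ majorizes the convex envelope of its vertex values. Multilinear functions are convex-extendable, since rounding the coordinates independently preserves their expectations.

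Polynomials are given as lists of monomials with rational coefficients, and $\|f\|$ denotes the sum of the absolute values of the coefficients. A *bilinear form* is a function $\sum_{i<j}q_{ij}x_ix_j$, and a *product* is a function $c\,x_ix_j$ with $i\ne j$ and $c\ne0$. The vector of ones is denoted by $e$. Unless stated otherwise, $P=[-1,1]^n$.

The following equivalence is essentially contained in [21, 22].

**Proposition 2.1.** *For continuous functions $f_1,\dots,f_m$ on $P$, the following are equivalent:*

1. $\operatorname{conv}\{(x,z)\mid x\in P,\ z_k\ge f_k(x)\ \forall k\}=\{(x,z)\mid x\in P,\ z_k\ge \operatorname{conv}f_k(x)\ \forall k\}$;
2. *at every $x\in P$, some certificate is optimal for all the $f_k$;*
3. $\operatorname{conv}\sum_kf_k=\sum_k\operatorname{conv}f_k$.

*Proof.* The left side of the first statement is contained in the right side and is closed under increasing $z$. Thus equality holds exactly when the left side contains $(x,\operatorname{conv}f_1(x),\dots,\operatorname{conv}f_m(x))$ for every $x$. This is the second statement. Every certificate at $x$ satisfies $E_\mu[f_k]\ge\operatorname{conv}f_k(x)$ for all $k$. The sum of these inequalities is tight exactly when all of them are, so the second and third statements are equivalent. □

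These conditions define compatibility. By the second condition, compatibility passes to subcollections and to faces of $P$. The next lemma adapts the uncrossing argument of Proposition 3.2 in [22].

**Lemma 2.2.** *Let $f$ be continuous, and let $X\subseteq P$ be a set on which $x_1,x_2\in\{-1,1\}$. Assume that every point of $P$ has a certificate that is optimal for $f$ and supported in $X$. Assume also that, whenever $p,q\in X$ begin with $(1,-1)$ and $(-1,1)$, there are $p',q'\in P$ beginning with $(1,1)$ and $(-1,-1)$ such that*
$$p'+q'=p+q,\qquad f(p')+f(q')\le f(p)+f(q).$$
*Then $f$ and $-c\,x_1x_2$ are compatible for every $c>0$.*

*Proof.* Start from an optimal certificate at $\bar x$ supported in $X$. While it has atoms $p$ and $q$ of the two stated types, move the smaller of their masses from each of them to $p'$ and $q'$. This preserves the mean and optimality, and it reduces the number of atoms with $x_1\ne x_2$.

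At termination, $x_1-x_2$ does not change sign on the support. Hence $E[x_1x_2]=1-E|x_1-x_2|=1-|\bar x_1-\bar x_2|$. The concave function $1-|x_1-x_2|$ majorizes $x_1x_2$ on $P$, so the certificate is also optimal for $-c\,x_1x_2$. □

We will twice use the following perturbation of an antipodal pair. For $y,y^*\in[-1,1]^l$, put $y_j^\pm=y_j\pm(1-|y_j|)y_j^*$. Then
$$y^\pm\in[-1,1]^l,\qquad y^++y^-=2y,\qquad \|y^+-y^*\|_1+\|y^-+y^*\|_1=2\|y\|_1. \tag{1}$$

### 2.2 Bilinear Functions

For $D\subseteq\{1,\dots,n\}$, let $\Sigma_D$ be the set of vectors in $\{-1,0,1\}^n$ whose support is $D$. Let $x$ be the center of a face of $P$ whose free coordinates are $D$. The vertices of this face are the points $x+d$ with $d\in\Sigma_D$. If $Q$ is a bilinear form and $E[d]=0$, then $E[Q(x+d)]=Q(x)+E[Q(d)]$. Since $Q(d)=Q(-d)$, it follows, as in [15], that
$$\operatorname{conv}Q(x)=Q(x)+\min_{d\in\Sigma_D}Q(d). \tag{2}$$

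**Theorem 2.3.** *A bilinear form $Q$ and products $g_1,\dots,g_r$ are compatible if and only if, for every $D$, they have a common minimizer over $\Sigma_D$.*

*Proof.* If they are compatible, then (2) shows that the minimum of their sum over $\Sigma_D$ is the sum of their minima. Hence they have a common minimizer.

For the converse, first let $r=1$. After renaming the variables and possibly negating one, $g_1=-c\,x_1x_2$ with $c>0$. Let $p$ and $q$ be vertices beginning with $(1,-1)$ and $(-1,1)$. Put $x=(p+q)/2$ and $d=(p-q)/2$. The support $D$ of $d$ contains $1$ and $2$, so we may choose a common minimizer $d^*\in\Sigma_D$ with $d_1^*=d_2^*=1$. Then
$$Q(x+d^*)+Q(x-d^*)=2Q(x)+2Q(d^*)\le 2Q(x)+2Q(d)=Q(p)+Q(q),$$
and Lemma 2.2 applies.

For general $r$, a common minimizer also minimizes $Q+g_1+\dots+g_{j-1}$. The case just proved therefore splits off $g_r,g_{r-1},\dots,g_1$ in turn, which gives the third condition of Proposition 2.1. □

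For $Q=0$, this is the known criterion for exactness of the McCormick relaxation [4, 17].

Our reductions use the following theorem of Ko and Lin [12]; see also [10]. Consider a 3-CNF formula with $N$ clauses, universal variables $u\in\{0,1\}^k$, and further existential variables. Let $\kappa(u)$ be the least number of violated clauses over all values of the existential variables. *There is an $\varepsilon>0$ for which it is $\Pi_2^p$-hard to distinguish formulas with $\kappa(u)=0$ for all $u$ from formulas with $\kappa(u)\ge\varepsilon N$ for some $u$.*

We encode $\kappa$ by a quadratic polynomial. Let $y\in\{-1,1\}^l$ consist of copies $y_1,\dots,y_k$ of the universal variables, the existential variables, and one auxiliary variable for each clause. The value $1$ stands for true. If $A,B,C\in\{0,1\}$ indicate that the literals of a clause are false, then a standard identity (see [11]) gives
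$$ABC=\min_{z\in\{0,1\}}\ \bigl[z(1-A-B-C)+AB+AC+BC\bigr].$$
Let $\psi(y)$ be the sum of the bracketed expressions over all clauses, written in terms of $y$, with each $y_j^2$ replaced by $1$. Let $w_i$ be the number of clauses containing the $i$th universal variable, and put
$$\varphi(u,y)=\psi(y)+\sum_{i=1}^k\frac{w_i}{2}\bigl(1-(2u_i-1)y_i\bigr).$$
A copy that disagrees with $u_i$ costs $w_i$, and correcting it violates at most $w_i$ additional clauses. Hence
$$\min_{y\in\{-1,1\}^l}\varphi(u,y)=\kappa(u)\qquad\text{for }u\in\{0,1\}^k. \tag{3}$$
Moreover, $\|\varphi\|=O(N)$, and
$$\varphi(u,y)=c+\lambda(y)+b(y)-\sum_{i=1}^kw_iu_iy_i, \tag{4}$$
where $c$ is a constant, $\lambda$ is a linear form, and $b$ is a bilinear form.

**Theorem 2.4.** *Deciding whether multilinear polynomials $f_1,\dots,f_m$ are compatible on $[-1,1]^n$ is $\Pi_2^p$-complete. Moreover, there is a $\delta>0$ with the following property. Given a bilinear form $f$ and a product $g$ whose monomial does not occur in $f$, it is $\Pi_2^p$-hard to distinguish the case that they are compatible from the case that some $x$ satisfies*
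$$\operatorname{conv}(f+g)(x)-\operatorname{conv}f(x)-\operatorname{conv}g(x)\ \ge\ \delta\,(\|f\|+\|g\|).$$

*Proof.* First, we prove membership. Suppose the functions are incompatible at some point. For each $j$, choose an optimal certificate for $f_j$ at that point whose support $V_j$ consists of at most $n+1$ vertices. Consider the polytope of all tuples $(\mu_1,\dots,\mu_m)$ of probability measures on $V_1,\dots,V_m$ that have a common mean $x(\mu)$. The function
$$\operatorname{conv}\Bigl(\sum_jf_j\Bigr)(x(\mu))-\sum_jE_{\mu_j}[f_j]$$
is convex on this polytope and positive somewhere. It is therefore positive at a vertex, and a vertex has polynomial encoding length. Thus the functions are compatible exactly when every such tuple of polynomial length admits a certificate $\nu$ at $x(\mu)$ with
$$E_\nu\Bigl[\sum_jf_j\Bigr]\le\sum_jE_{\mu_j}[f_j]. \tag{5}$$
The certificate $\nu$ can be taken to be a basic solution of a linear program over the vertices of $P$, so it also has polynomial length. This is a $\Pi_2^p$ condition.

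Second, we construct the instance. Let $\omega_j$ be the sum of the absolute values of the coefficients of the monomials of $\varphi$ that contain $y_j$. Then $|\partial\varphi/\partial y_j|\le\omega_j$ on $[-1,1]^{k+l}$. Introduce variables $s_0,s_1,s_2$, let $u$ range over $[-1,1]^k$, and define
$$\begin{aligned}F={}&c+s_1\lambda(y)+b(y)-\sum_iw_iu_iy_i-s_1\langle w,u\rangle\\&+\frac{s_1-s_2}{2}\bigl(\langle w,u\rangle-2\langle\omega,y\rangle\bigr)+\frac{1-s_1s_2}{2}\bigl(2\langle\omega,e\rangle-\varphi(0,e)\bigr).\end{aligned}$$
Since $\varphi(u,e)=\varphi(0,e)-\langle w,u\rangle$, we have
$$F=\begin{cases}\varphi(u,y)-\langle w,u\rangle&\text{if }(s_1,s_2)=(1,1),\\ \varphi(u,y)-\varphi(u,e)+2\langle\omega,e-y\rangle-\langle w,u\rangle&\text{if }(s_1,s_2)=(1,-1).\end{cases} \tag{6}$$
In the second case, the bound on the derivatives gives
$$F\ \ge\ \langle\omega,e-y\rangle-\langle w,u\rangle,\quad\text{with equality at }y=e. \tag{7}$$
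The polynomial $F$ is a bilinear form plus a constant, and the constant is immaterial. Put
$$f=F-Ns_0s_1,\qquad g=-Ns_0s_2 .$$
Then $\|f\|+\|g\|=O(N)$.

Third, suppose that $\kappa$ vanishes identically. We verify the condition of Theorem 2.3. If $D$ omits $s_0$ or $s_2$, then $g$ vanishes on $\Sigma_D$. If $D$ omits $s_1$, then $f$ does not depend on $s_0$ there. In both cases a common minimizer exists.

Otherwise, it suffices to find a minimizer of $F$ over $\Sigma_D$ with $s_1=s_2$ and to give $s_0$ the same value. Since $F$ is even, we may fix $s_1=1$. Let $\bar u\in\{0,1\}^k$ indicate which $u$-variables belong to $D$, and let $Z$ index the $y$-variables outside $D$. By (7), every point of $\Sigma_D$ with $s_2=-1$ has value at least
$$\sum_{j\in Z}\omega_j-\langle w,\bar u\rangle. \tag{8}$$
By (3), there is a $y^*\in\{-1,1\}^l$ with $\varphi(\bar u,y^*)=0$. Take $s_2=1$ and $u=\bar u$, and obtain $y$ from $y^*$ by setting the coordinates in $Z$ to zero. By (6), this point has value at most (8). Hence $f$ and $g$ are compatible.

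Finally, suppose that $\kappa(\bar u)\ge\varepsilon N$. Let $D$ contain all variables except those $u_i$ with $\bar u_i=0$. On $\Sigma_D$ we have $u\le\bar u$, and $\varphi(u,y)-\langle w,u\rangle$ is non-increasing in $u$ by (4). Therefore $F\ge\kappa(\bar u)-\langle w,\bar u\rangle$ at all points with $s_1=s_2$. Among the points with $s_1\ne s_2$, the minimum of $F$ is $-\langle w,\bar u\rangle$ by (7). Consequently,
$$\min_{\Sigma_D}f+\min_{\Sigma_D}g=-\langle w,\bar u\rangle-2N,$$
whereas
$$\min_{\Sigma_D}(f+g)\ge-\langle w,\bar u\rangle+\min\{\kappa(\bar u)-2N,\,0\}.$$
By (2), the loss at the center of a face with free coordinates $D$ is at least $\kappa(\bar u)\ge\varepsilon N$. □

In this construction, the choice of a face plays the role of the universal quantifier. The choice of a certificate on that face plays the role of the existential quantifier.

**Corollary 2.5.** *Unless the polynomial hierarchy collapses to its second level, the following hold for pairs consisting of a bilinear form and a product.*

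1. *Compatibility cannot be characterized by the existence of a polynomial-size witness that is verifiable in polynomial time, even with an oracle for mixed-integer linear programming.*
2. *No polynomial-time algorithm constructs a mixed-integer linear program that is feasible exactly when the pair is incompatible.*

*Proof.* Either possibility would place a $\Pi_2^p$-hard problem in $\Sigma_2^p$. □

### 2.3 Quartic Polynomials

The class $\Pi_2\mathbb R$, also written $\forall\exists\mathbb R$, consists of the problems that reduce in polynomial time to deciding $\forall\exists$-sentences over the real numbers. It contains both $\Pi_2^p$ and the existential theory of the reals.

We use the following result of Schaefer and Štefankovič [20]. *For integer polynomials $\pi$ of degree at most a suitable constant, it is $\Pi_2\mathbb R$-complete to decide whether every $u\in[0,1]^k$ admits a $v\in[0,1]^{k'}$ with $\pi(u,v)=0$.*

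**Theorem 2.6.** *For each fixed $d\ge4$, deciding whether polynomials of degree at most $d$ are compatible on $[-1,1]^n$ is $\Pi_2\mathbb R$-complete. Hardness holds for one polynomial of degree at most four and one product.*

*Proof.* Compatibility states that, for all certificates $\mu_1,\dots,\mu_m$ at a common point, some certificate $\nu$ at that point satisfies (5). Each certificate may be restricted to $n+2$ atoms. This proves membership.

For hardness, transform the cubes in the cited problem to $[-1,1]$-cubes. Introduce existential copies of the universal variables and an existential variable for each monomial of $\pi$ and its partial products. The question becomes whether every $u\in[-1,1]^k$ admits a $y\in[-1,1]^l$ satisfying a polynomial-size system
$$y_i=u_i\quad(i\le k),\qquad y_iy_j=y_h\quad((i,j,h)\in T),\qquad \langle a,y\rangle=a_0. \tag{9}$$
Define
$$R(\sigma,u,y)=\sum_{i\le k}(y_i-\sigma u_i)^2+\sum_{(i,j,h)\in T}(y_iy_j-\sigma y_h)^2+(\langle a,y\rangle-\sigma a_0)^2 .$$
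Then $R(1,u,y)=0$ is equivalent to (9), and $R(-\sigma,u,-y)=R(\sigma,u,y)$. In particular, $R_0(y)=R(0,u,y)$ is even, and it does not depend on $u$. The number $L=4\|R\|$ bounds every $|\partial R/\partial y_j|$ on the box.

With $\sigma=(s_1+s_2)/2$ and $\tau=(s_1-s_2)/2$, expand
$$\|u\|_2^2+R(\sigma,u,y)-\tau^2R_0(e)+2L\sum_{j=1}^l(\tau^2-\tau y_j)$$
and replace $s_1^2$ and $s_2^2$ by $1$. Call the result $f$, and let $g=-s_1s_2$. The polynomial $f$ has degree at most four and is affine in each $s_i$. Its optimal certificates may therefore be supported on $s\in\{-1,1\}^2$. On this set,
$$\begin{aligned}f&=\|u\|_2^2+R(\sigma,u,y)&&\text{if }s_1=s_2,\\ f&\ge\|u\|_2^2+L\|y-\tau e\|_1&&\text{if }s_1\ne s_2,\end{aligned} \tag{10}$$
and the inequality is tight at $y=\tau e$.

Suppose that (9) is solvable for every $u$. Let $p=(1,-1,u',y')$ and $q=(-1,1,u'',y'')$, and put $u=(u'+u'')/2$ and $y=(y'+y'')/2$. By (10) and convexity of the norms,
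$$f(p)+f(q)\ge2\|u\|_2^2+2L\|y\|_1 .$$
Choose a solution $y^*$ of (9) for $u$, and form $y^\pm$ as in (1). The points $p'=(1,1,u,y^+)$ and $q'=(-1,-1,u,y^-)$ have sum $p+q$. Since $R(1,u,y^*)=R(-1,u,-y^*)=0$,
$$f(p')+f(q')\le2\|u\|_2^2+L\|y^+-y^*\|_1+L\|y^-+y^*\|_1=2\|u\|_2^2+2L\|y\|_1 .$$
By Lemma 2.2, $f$ and $g$ are compatible.

Conversely, suppose that they are compatible, and fix $\bar u$. The points $(1,-1,\bar u,e)$ and $(-1,1,\bar u,-e)$ show that $\operatorname{conv}f(0,0,\bar u,0)\le\|\bar u\|_2^2$. A common optimal certificate at this point is optimal for $g$, so it is supported on $s_1=s_2\in\{-1,1\}$. Hence
$$E\|u\|_2^2+E[R(\sigma,u,y)]\le\|\bar u\|_2^2 .$$
Strict convexity of $\|\cdot\|_2^2$ forces $u=\bar u$ and $R=0$ at every atom. At any atom, $\sigma y$ then solves (9) for $\bar u$. □

### 2.4 Convex Extendability

Convex extendability can be recognized efficiently up to degree three. By contrast, recognizing convexity over a box is already NP-hard for cubic polynomials [1].

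**Theorem 2.7.** *Convex extendability from the vertices of a box can be decided in polynomial time for polynomials of degree at most three. It is $\Pi_2^p$-hard for polynomials of degree at most four.*

*Proof.* For the first statement, transform the box to $[0,1]^n$. A polynomial of degree at most three can be written as
$$f(x)=h(x)+\sum_{i=1}^nx_i(1-x_i)\ell_i(x),$$
where $h$ is multilinear and each $\ell_i$ is affine. If all $\ell_i$ are non-negative on the box, then $f\ge h$, with equality at the vertices. Hence $f$ is convex-extendable.

Conversely, a convex-extendable function lies on or above its chord on every edge. On an edge in direction $i$, the chord is $h$, and $f-h=x_i(1-x_i)\ell_i$. Thus $\ell_i$ is non-negative on all these edges, and therefore on the box. This condition can be checked in polynomial time.

For the second statement, start from (4) and add a coordinate $y_0$ to $y$. Multiply by $y_0$ all terms that are linear in the original $y$-variables, and call the result $\hat\varphi$. Let $l$ now denote the new dimension of $y$, and use the box $[0,1]^k\times[-1,1]^l$.

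The polynomial $\hat\varphi$ is multilinear, has degree at most three, is even in $y$, and satisfies (3). Moreover, $\hat\varphi(u,0)=c$, and $c\ge0$ because $c$ is an average of vertex values. The number $L=\max\{1,\|\hat\varphi\|\}$ bounds its partial derivatives. Put
$$\beta(y)=1-\frac{\|y\|_2^2}{l},\qquad M=(c+1)(8Ll)^2,\qquad f=\hat\varphi+\beta\Bigl(M(1-\beta)-c+\frac12\Bigr).$$
At the vertices, $f=\hat\varphi$. Thus $f$ is convex-extendable exactly when $f\ge\Phi$, where $\Phi=\operatorname{conv}\hat\varphi$.

If $\kappa(\bar u)\ge1$ for some $\bar u$, then $f(\bar u,0)=\frac12<1\le\Phi(\bar u,0)$.

Now suppose that $\kappa$ vanishes identically. For $u\in\{0,1\}^k$, choose $y^*$ with $\hat\varphi(u,\pm y^*)=0$. By (1),
$$\Phi(u,y)\le\tfrac12\bigl(\hat\varphi(u,y^+)+\hat\varphi(u,y^-)\bigr)\le L\|y\|_1 .$$
By convexity, $\Phi(u,y)\le L\|y\|_1$ for all $u\in[0,1]^k$.

If $M(1-\beta)\ge c+1$, then $f\ge\hat\varphi\ge\Phi$. Otherwise, $\beta>\frac12$ and $L\|y\|_1\le Ll\sqrt{1-\beta}<\frac18$, so
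$$f\ge c-L\|y\|_1-c\beta+\frac\beta2\ge\frac18\ge\Phi .$$
Hence $f$ is convex-extendable. □

## 3 Functions with Given Signs

We now ask when compatibility holds for all functions with a prescribed sign pattern. In the two settings below, the obstructions are cycles.

### 3.1 Signs of Second Differences

Let $G$ be a loopless multigraph on $\{1,\dots,n\}$ in which each edge has a sign and a color $k\in\{1,\dots,m\}$. For a function $f$ on $\{-1,1\}^n$, define
$$\Delta_{ij}f=f|_{(x_i,x_j)=(1,1)}+f|_{(x_i,x_j)=(-1,-1)}-f|_{(x_i,x_j)=(1,-1)}-f|_{(x_i,x_j)=(-1,1)},$$
which is a function of the remaining coordinates. We say that $f_1,\dots,f_m$ *conform* to $G$ if $\Delta_{ij}f_k$ takes a positive (resp. negative) value only when $G$ has a positive (resp. negative) edge $ij$ of color $k$.

A cycle, possibly of length two, is *odd* if it has an odd number of positive edges. A *block* is a maximal connected subgraph without a cut vertex.

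**Theorem 3.1.** *The following are equivalent:*

1. *all convex-extendable functions that conform to $G$ are compatible;*
2. *all bilinear forms that conform to $G$ are compatible;*
3. *every odd cycle of $G$ has only one color;*
4. *every block of $G$ has only one color or has no odd cycle.*

*The last condition can be tested in linear time.*

*Proof.* The first statement implies the second.

To derive the third from the second, suppose that an odd cycle has several colors. Let $f_k$ be the sum of $\pm x_ix_j$, with the prescribed signs, over its edges of color $k$. These edges form a forest, so some vertex of $P$ makes every term of $f_k$ equal to $-1$. No vertex does this for the whole cycle, because the cycle is odd. By (2), the forms are incompatible at the origin.

Next, assume the third statement, and let a block contain an odd cycle $C$. Every edge of the block outside $C$ lies on a path that meets $C$ exactly in its two distinct ends. One of the two arcs of $C$ completes this path to an odd cycle. The edge therefore has the color of $C$, which proves the fourth statement.

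Finally, assume the fourth statement. By convex extendability, we may replace each $f_k$ by the multilinear interpolant of its vertex values and work with certificates supported on vertices. If a monomial of $f_k$ contains $x_i$ and $x_j$, then $\Delta_{ij}f_k\not\equiv0$. The variables of each nonlinear monomial therefore form a clique of $G$ and lie in a unique block. Thus, up to an affine function,
$$f_k=\sum_Bf_{k,B},$$
where $f_{k,B}$ collects the nonlinear monomials of $f_k$ in the block $B$. Since two blocks share at most one vertex, $\Delta_{ij}f_{k,B}=\Delta_{ij}f_k$ for $i,j\in B$.

Fix $x\in P$. If $B$ has one color, then at most one $f_{k,B}$ is nonzero, and we choose an optimal certificate for it. If $B$ has no odd cycle, then negating suitable variables makes all its edges negative [9]. All $f_{k,B}$ are then submodular on the vertices, so the certificate of Kuhn's triangulation is optimal for all of them [13, 22].

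Order the blocks so that each shares at most one variable with its predecessors. The distribution of a $\pm1$ variable is determined by its mean. We may therefore combine the block certificates successively, making them conditionally independent given the shared variable, as in Corollary 3.10 of [22]. The resulting certificate is optimal for every $f_{k,B}$, and hence for every $f_k$. □

Thus the two mechanisms of [22], submodularity and gluing, yield every guarantee that depends only on the signs of second differences.

### 3.2 Signs of Monomials

On $P=[0,1]^n$, knowledge of the monomials gives further guarantees. Let $\mathcal T$ be a finite family of *terms*. Each term $t$ has a sign $\epsilon_t\in\{-1,1\}$ and a set of at least two variables, also denoted by $t$. Write
$$h_t(x)=\epsilon_t\prod_{i\in t}x_i .$$
The standard linearization replaces $h_t$ by its envelope. This envelope is $\max\{0,\,1-\sum_{i\in t}(1-x_i)\}$ for a positive term and $-\min_{i\in t}x_i$ for a negative term.

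A *hole* is a chordless cycle in the bipartite incidence graph of variables and terms. Thus each term on a hole contains exactly two of the variables on the hole. A hole is *odd* if it contains an odd number of positive terms.

Fix $u,v\in\{0,1\}^n$, and let $D=\{i\mid u_i\ne v_i\}$. For $S\subseteq D$, obtain $u^S$ and $v^S$ by exchanging the coordinates in $S$ between $u$ and $v$. A term $t$ *obstructs* $S$ if
$$h_t(u^S)+h_t(v^S)>h_t(u)+h_t(v).$$
Such a term meets both $S$ and $D\setminus S$. If it is positive, then $u^S$ or $v^S$ equals one throughout $t$. If it is negative, then $u$ or $v$ does. Consequently, for $i\in t\cap S$ and $j\in t\cap(D\setminus S)$,
$$u_i\ne u_j\quad\text{if and only if}\quad t\text{ is positive}. \tag{11}$$

**Lemma 3.2.** *Let $t\in\mathcal T$ lie on no odd hole, and partition $t\cap D$ into nonempty sets $S_0$ and $S_1$. For all $i\in S_0$ and $j\in S_1$, assume that $u_i=u_j$ if $t$ is positive and that $u_i\ne u_j$ if $t$ is negative. Then there is a set $S$ with $S_0\subseteq S\subseteq D\setminus S_1$ that is not obstructed by any term other than $t$.*

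*Proof.* Start with $S=S_0$. While $S$ avoids $S_1$ and is obstructed by some $t'\ne t$, add $t'\cap D$ to $S$. Each step enlarges $S$, and no term is used twice. It suffices to show that $S$ never meets $S_1$.

Suppose that it does. Define the time of a variable as the step at which it entered $S$, with time zero for $S_0$. If a variable entered through $t'$, choose as its predecessor a variable of $t'\cap D$ with the smallest time. Follow predecessors back from a variable of $S_1$ reached at the last step. This gives a path
$$i_0,t_1,i_1,\dots,t_r,i_r$$
with strictly increasing times, where $i_0\in S_0$ and $i_r\in S_1$, and no other variable of the path belongs to $t$.

The term $t_j$ contains no variable of the path before $i_{j-1}$, by the choice of the predecessor. It contains none after $i_j$, because all of $t_j\cap D$ had entered by the time of $i_j$. Hence the path and $t$ form a hole.

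By (11), the path contains an odd number of positive terms exactly when $u_{i_0}\ne u_{i_r}$, that is, exactly when $t$ is negative. The hole is therefore odd, a contradiction. □

**Theorem 3.3.** *Partition $\mathcal T$ into $\mathcal A$ and $\mathcal B$. The functions*
$$\sum_{t\in\mathcal A}a_th_t\qquad\text{and}\qquad h_t\quad(t\in\mathcal B)$$
*are compatible on $[0,1]^n$ for every $a\ge0$ if and only if no term of $\mathcal B$ lies on an odd hole.*

*Proof.* Suppose that an odd hole contains a term of $\mathcal B$. Give coefficient one to the terms of $\mathcal A$ on the hole, and discard all terms outside the hole. Restrict to the face on which all variables outside the hole equal one. The remaining terms are products along an odd cycle, divided among at least two functions. After an affine change of variables, the proof of Theorem 3.1 shows that they are incompatible.

For the converse, it suffices to prove that a term $t$ on no odd hole is compatible with every function $f=\sum_{t'\ne t}a_{t'}h_{t'}$, $a\ge0$. The terms of $\mathcal B$ can then be split off one at a time.

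Fix $\bar x$. The certificates at $\bar x$ that are supported on vertices and optimal for $f$ form a polytope $\mathcal M$. Let $u$ and $v$ be atoms of a member of $\mathcal M$, and let $S$ be a set supplied by Lemma 3.2. Moving equal small masses from $u,v$ to $u^S,v^S$ preserves the mean and does not increase $E[f]$. It therefore produces another member of $\mathcal M$.

If $t$ is negative, choose $\mu\in\mathcal M$ that maximizes $E_\mu[(\sum_{i\in t}x_i)^2]$. Suppose that two atoms $u$ and $v$ have incomparable restrictions to $t$. Apply the lemma with
$$S_0=\{i\in t\mid u_i<v_i\},\qquad S_1=\{i\in t\mid u_i>v_i\}.$$
On $t$, the exchange produces $u\vee v$ and $u\wedge v$, which strictly increases the chosen objective. Hence the restrictions of the atoms to $t$ form a chain, and $E_\mu[h_t]=-\min_{i\in t}\bar x_i$.

If $t$ is positive, choose $\mu\in\mathcal M$ that minimizes $E_\mu[h_t]$. If the minimum is zero, then $\mu$ is optimal for $h_t$. Otherwise, some atom $u$ equals one throughout $t$. Suppose that an atom $v$ has at least two zeros in $t$. Partition those zeros into nonempty sets $S_0$ and $S_1$, and apply the lemma. Then $h_t(u^S)=h_t(v^S)=0$, contradicting minimality. Hence every atom has at most one zero in $t$, and $E_\mu[h_t]=1-\sum_{i\in t}(1-\bar x_i)$.

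In each case, $\mu$ is optimal for both $f$ and $h_t$. □

Thus there is a unique smallest set $\mathcal A$ for which this relaxation is always exact, namely the set of terms on odd holes. The case $\mathcal A=\emptyset$ is essentially the balancedness criterion of Crama [7]; see also [5]. Lübbecke and Witt [14] proved an analogous statement for Dantzig–Wolfe reformulations of the stable set problem.

**Proposition 3.4.** *Deciding the condition of Theorem 3.3 is coNP-complete, even if $|\mathcal B|=1$ and exactly one term is positive.*

*Proof.* An odd hole through a term of $\mathcal B$ witnesses failure. For hardness, we adapt a construction of Bienstock [3] to bipartite graphs.

Given a 3-CNF formula, create layers $1,\dots,K$, one for each variable and each clause. The *options* of a variable layer are its two truth values, and those of a clause layer are its literals. A literal *conflicts* with the truth value that falsifies it.

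Create nodes $z_0,\dots,z_K$ and, for each option $o$ of layer $i$, a path $z_{i-1},a_o,b_o,c_o,z_i$. Make a primed copy of this graph. Join a node $t$ to $z_0$ and $z_0'$, and join a node $t^*$ to $z_K$ and $z_K'$. Then add the following edges:

- for distinct options $o,p$ of the same layer, the edge $a_oa_p'$ and all edges between $\{b_o,b_o'\}$ and $\{c_p,c_p'\}$;
- for conflicting options $o,p$, all edges between $\{b_o,b_o'\}$ and $\{b_p,b_p'\}$.

Place on one side $t$, $t^*$, all $z_i$, all $a_o'$, the nodes $b_o,b_o'$ of variable layers, and the nodes $c_o,c_o'$ of clause layers. Place the remaining nodes on the other side. Subdivide once each edge whose ends are on the same side. This leaves the added edges and the edges $z_{i-1}a_o$ and $z_{i-1}'a_o'$ intact.

Regard the first side as the terms and the second as the variables. Make $t^*$ the only positive term, and let $\mathcal B=\{t\}$. The condition fails exactly when some hole contains both $t$ and $t^*$.

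A choice of one option in each layer without conflicts gives such a hole, by using the same options in both copies.

Conversely, such a hole consists of two paths from $t$ to $t^*$ with no edge between their interiors. Follow the two paths layer by layer. From $z_{i-1}$ and $z_{i-1}'$, they must choose the same option $o$, because of the edges $a_oa_p'$. The first path cannot continue from $a_o$ to $a_p'$, since $a_p'$ is adjacent to $z_{i-1}'$, and the same holds for the second path. They therefore reach $b_o$ and $b_o'$.

No common neighbor of $b_o$ and $b_o'$ lies on the hole, so the paths continue to $c_o$ and $c_o'$. For the same reason, they then reach $z_i$ and $z_i'$. They cannot turn back through another option $p$, because $c_p$ and $c_p'$ have already been excluded. The $b$-nodes of all options that conflict with $o$ have been excluded as well. The chosen options are thus free of conflicts, and the formula is satisfiable. □

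## 4 Conclusions

We showed that deciding whether individual envelopes yield the simultaneous hull is $\Pi_2^p$-complete for multilinear polynomials and $\Pi_2\mathbb R$-complete for quartic polynomials. In both cases, the difficulty already arises when a single product is split from one other function. For convex extendability, recognition changes from polynomial to $\Pi_2^p$-hard between degrees three and four. With prescribed signs and arbitrary magnitudes, we obtained exact criteria in terms of odd cycles and odd holes.

Two questions remain open. For general quadratic and cubic polynomials, our results show that compatibility is $\Pi_2^p$-hard and belongs to $\Pi_2\mathbb R$, but they do not determine its exact complexity. Also, Theorem 3.3 allows only one function with several monomials. For several such functions, the same proof shows that it is necessary for every odd hole to lie within a single function. We do not know whether this is sufficient.

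## References

[1] A. A. Ahmadi and G. Hall. On the complexity of detecting convexity over a box. *Mathematical Programming*, 182:429–443, 2020.

[2] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, 137:453–476, 2013.

[3] D. Bienstock. On the complexity of testing for odd holes and induced odd paths. *Discrete Mathematics*, 90:85–92, 1991.

[4] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162:523–535, 2017.

[5] M. Conforti and G. Cornuéjols. A class of logic problems solvable by linear programming. *Journal of the ACM*, 42:1107–1113, 1995.

[6] Y. Crama. Recognition problems for special classes of polynomials in 0–1 variables. *Mathematical Programming*, 44:139–155, 1989.

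[7] Y. Crama. Concave extensions for nonlinear 0–1 maximization problems. *Mathematical Programming*, 61:53–60, 1993.

[8] A. Del Pia and A. Khajavirad. On decomposability of multilinear sets. *Mathematical Programming*, 170:387–415, 2018.

[9] F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

[10] I. Haviv, O. Regev, and A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing*, 3:45–60, 2007.

[11] H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33:1234–1249, 2011.

[12] K.-I Ko and C.-L. Lin. Non-approximability in the polynomial-time hierarchy. Technical report, State University of New York at Stony Brook, 1994.

[13] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

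[14] M. E. Lübbecke and J. T. Witt. The strength of Dantzig–Wolfe reformulations for the stable set and related problems. *Discrete Optimization*, 30:168–187, 2018.

[15] J. Luedtke, M. Namazifar, and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Mathematical Programming*, 136:325–351, 2012.

[16] C. A. Meyer and C. A. Floudas. Convex envelopes for edge-concave functions. *Mathematical Programming*, 103:207–224, 2005.

[17] R. Misener, J. B. Smadbeck, and C. A. Floudas. Dynamically generated cutting planes for mixed-integer quadratically constrained quadratic programs and their incorporation into GloMIQO 2. *Optimization Methods and Software*, 30:215–249, 2015.

[18] C. H. Papadimitriou and M. Yannakakis. On recognizing integer polyhedra. *Combinatorica*, 10:107–109, 1990.

[19] A. D. Rikun. A convex envelope formula for multilinear functions. *Journal of Global Optimization*, 10:425–437, 1997.

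[20] M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory of Computing Systems*, 68:195–226, 2024.

[21] F. Tardella. Existence and sum decomposition of vertex polyhedral convex envelopes. *Optimization Letters*, 2:363–375, 2008.

[22] M. Tawarmalani. Inclusion certificates and simultaneous convexification of functions. Manuscript, Purdue University, 2010.

[23] Q. Yu and S. Küçükyavuz. Convexification of classes of mixed-integer sets with L$^\natural$-convexity. arXiv:2511.19754, 2025.

[24] H. Zhu, T. He, and M. Tawarmalani. Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458, 2026.
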